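# Third order conditioning: A lower bound from the Frobenius conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ancillary directions given by a vector quantile function need not satisfy the Frobenius conditions. Fraser, Fraser and Staicu showed that they still yield second order ancillary contours in moderate deviations. We show that, for third order conditional inference, the restriction to moderate deviations cannot be removed. The setting is Normal nonlinear regression with known variance, at a point where the Frobenius conditions fail and the curvature satisfies a rigidity condition. This covers almost every second fundamental form when the codimension is at least two and less than the parameter dimension. We allow conditioning on any statistic, smooth or not, that retains a fixed amount of information about the non-commuting part of the observed information. The smallest attainable conditional error of the resulting $r^*$ approximation, taken in the worst case over linear interest parameters and a small parameter ball of radius $\rho$, has exact order $\rho/n$. This holds for $\rho$ above a constant multiple of $n^{-1/2}$ when the error is integrated over levels, and for $\rho\ge n^{-\gamma}$, $\gamma<1/2$, at the worst level. Examples include a model with an exact ancillary, and a model showing that the rigidity condition cannot simply be dropped.

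## 1. Introduction

A conditional $p$-value is now usually computed without writing down the conditioning statistic. A few directions at the data point are enough for the formula. This raises the question of whether any statistic makes the formula conditionally correct to the order claimed.

Conditioning was proposed in [11] as a way to recover information lost by the maximum likelihood value, and was tied to the observed information in [10]. Local ancillaries were introduced in [6], and the modified likelihood root $r^*$ of [2] has conditional error $O(n^{-3/2})$ given a suitable ancillary. Fraser and Reid [13] replaced the ancillary by tangent directions derived from the quantile function; see also [15]. For a vector parameter these directions need not be integrable, a point noted in [14]. Fraser, Fraser and Staicu [12] showed that they fit together to second order in moderate deviations, and the review [7] cites this as resolving the matter.

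Other work gives upper bounds. The approximation of [18] has conditional error $O(n^{-1})$, and the stability of likelihood pivots to that order is studied in [8, 16]. The effect of the choice of ancillary in large deviations is examined in [3]. We know of no lower bound that applies to every choice of conditioning statistic. We give one here, with a matching construction, for the nonlinear regression model of [12, Example 1].

Let $y$ be the average of $n$ replicates with identity variance matrix, so that
$$y\sim N(\eta,I/n),\qquad \eta\in S\subset\mathbb R^{p+d},$$
where $S$ is a smooth embedded surface of dimension $p\ge2$. We work near a point $\eta_0\in S$ and put $\epsilon=n^{-1/2}$. Let $V=(v_1,\dots,v_p)$ and $\nu_1,\dots,\nu_d$ be smooth orthonormal tangent and normal frames. Tangent vectors are identified with their coordinates in $V$. Let $W$ be the second fundamental form, and for a normal vector $\zeta$ let $W_\zeta$ be the matrix with entries $\zeta'W(v_i,v_j)$. The standardized error $Z=(y-\eta)/\epsilon$ has tangent coordinates $x=V'Z$ and normal component $z$.

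The quantile function is $\eta$ plus error, so the directions of [12] at $y$ are the columns of $\hat V=V(\hat\eta)$. Write $y=\hat\eta+\xi$, and let $\nabla$ denote the normal part of the derivative of a normal field. Since $dy=(I-W_\xi)\,d\hat\eta+\nabla\xi$, a contour is tangent to these directions exactly when $\nabla\xi=0$ along it. By the Ricci equation [9, Chapter 6], the components of the curvature of $\nabla$ applied to $\zeta$ are, up to sign, the entries of
$$\Omega(\zeta)=\big(W_\zeta W_{\nu_b}-W_{\nu_b}W_\zeta\big)_{b=1,\dots,d}.\tag{1.1}$$
The Frobenius conditions therefore hold near $\eta_0$ exactly when $\Omega$ vanishes there.

For a unit tangent vector $e$ at the true mean, take the interest parameter $\psi$ to be the linear function of the mean with coefficient vector $Ve$, and test its true value. Write $\theta=(\psi,\lambda)$, and use a hat and a tilde for the full and constrained maximum likelihood values. With signed likelihood root $r$, observed information $j$ and $\varphi(\theta)=\hat V'\eta(\theta)$, the statistic of [15] is
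$$r^*=r+\frac1r\log\frac qr,\qquad 
q=\frac{\det\{\varphi(\hat\theta)-\varphi(\tilde\theta),\ \varphi_\lambda(\tilde\theta)\}}{\det\varphi_\theta(\hat\theta)}\,\frac{|\hat j|^{1/2}}{|\tilde j_{\lambda\lambda}|^{1/2}}.\tag{1.2}$$
In this model it coincides with the statistic of [18]. We set $r^*=0$ when $|y-\eta|$ exceeds a small fixed constant, an event of exponentially small probability.

A *statistic* $A$ will mean any measurable function of the replicates and of any auxiliary randomization. It may depend on $n$ and on the parameter region under study, and it need not be ancillary. Its conditional error at level $u$ is
$$\mathcal E(u)=E_\eta\big|P_\eta(r^*\le u\mid A)-\Phi(u)\big|.$$
With suprema over unit $e$ and over $\eta\in S$ with $|\eta-\eta_0|\le\rho$, define
$$D_1(A,\rho)=\sup\int\mathcal E(u)\,du,\qquad D_\infty(A,\rho)=\sup\,\sup_u\mathcal E(u).$$

A constant statistic amounts to no conditioning, so some requirement on $A$ is needed. We measure what $A$ retains by
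$$\kappa(A)=E_{\eta_0}\big|\Omega\{E_{\eta_0}(z\mid A)\}\big|,$$
using the Euclidean norm of the array. Put $\kappa_\infty=E_{\eta_0}|\Omega(z)|$, which is positive exactly when $\Omega\ne0$ at $\eta_0$. The observed information in orthonormal coordinates is $n(I-\epsilon W_z)+O_p(1)$. Hence $\kappa(A)\to\kappa_\infty$ whenever $A$ determines the standardized observed information $W_z$ up to $o_p(1)$. Recovering that quantity is the usual purpose of an approximate ancillary, and it is constant to first order on the contours of [12].

We also need a condition on the curvature. Let $\mathcal N$ be the normal space. If $S$ lies in a sphere, we may instead take $\mathcal N$ to be the part of the normal space orthogonal to the radius. Number the frame so that $\nu_1,\dots,\nu_k$ span $\mathcal N$, and put $Q_a(e)=e'W_{\nu_a}e$.

**Condition R.** At $\eta_0$, if $L_{ab}$ are real linear forms such that
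$$\sum_{1\le a\le b\le k}L_{ab}(e)Q_a(e)Q_b(e)=0\quad\text{for all } e\in\mathbb C^p\text{ with } \textstyle\sum_i e_i^2=0,$$
then every $L_{ab}$ is zero.

**Theorem 1.** *Assume Condition R, and fix $\kappa_0>0$ and $0<\gamma<1/2$. There are positive constants $c,C_0,\rho_0,n_0$ such that, for $n\ge n_0$, every statistic with $\kappa(A)\ge\kappa_0$ satisfies*
$$D_1(A,\rho)\ge c\rho/n\quad\text{for } C_0n^{-1/2}\le\rho\le\rho_0,$$
$$D_\infty(A,\rho)\ge c\rho/n\quad\text{for } n^{-\gamma}\le\rho\le\rho_0.$$

For the upper bound, let $H=\sum_iW(v_i,v_i)$. For $y$ in a fixed neighbourhood of $\eta_0$, define $a=(a_1,\dots,a_d)$ by
$$y=\hat\eta+\epsilon\sum_ba_b\nu_b(\hat\eta)-\epsilon^2H(\hat\eta)/2,\tag{1.3}$$
and put $a=0$ elsewhere. This is the standardized residual with a mean adjustment of the kind used in [1, 17].

**Theorem 2.** *For any smooth $S$ and any smooth orthonormal normal frame, $\kappa(a)\to\kappa_\infty$. Uniformly for $\eta$ near $\eta_0$ and unit $e$,*
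$$E_\eta\big|P_\eta(r^*\le u\mid a)-\Phi(u)+n^{-1}\phi(u)\,\beta'a\big|=O(n^{-3/2}),\tag{1.4}$$
*both uniformly in $u$ and after integration over $u$, where*
$$\beta_b=\sum_iW(e,v_i)'\nabla_{v_i}\nu_b-\tfrac12W(e,e)'\nabla_e\nu_b.\tag{1.5}$$
*If the frame has $\nabla\nu_b=0$ at $\eta_0$, then $D_1(a,\rho)$ and $D_\infty(a,\rho)$ are $O(\rho/n+n^{-3/2})$ for small $\rho$. If the Frobenius conditions hold near $\eta_0$, a parallel frame makes both $O(n^{-3/2})$ on a fixed ball.*

Now suppose that Condition R holds, that $\Omega\neq0$ at $\eta_0$, and that $0<\kappa_0<\kappa_\infty$. In the ranges of Theorem 1, the two theorems give
$$\inf_{A:\ \kappa(A)\ge\kappa_0}D(A,\rho)\asymp\rho/n,\qquad D=D_1\text{ or }D_\infty.\tag{1.6}$$
In particular, $D_1$ can be $O(n^{-3/2})$ if and only if $\rho=O(n^{-1/2})$. On a fixed ball, the second order accuracy in [18] is the best that any such statistic can give.

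Section 2 illustrates the results with a model that has an exact ancillary. Section 3 shows that the assumptions hold generically in low codimension and that Condition R cannot be omitted. Section 4 expands $r^*$, Section 5 proves the theorems, and Section 6 discusses their scope.

## 2. Normal-on-the-frames

The Normal-on-the-circle example of [12] measures one unit vector in the plane. Suppose instead that two orthonormal vectors $f_1,f_2$ in $\mathbb R^3$ are measured, as when determining the orientation of a rigid body. Then $\eta=(f_1,f_2)$ is a $3\times2$ matrix with $\eta'\eta=I$. We have $p=d=3$, the surface lies in a sphere, and $y'y$ is exactly ancillary by rotation invariance.

With $f_3=f_1\times f_2$, take
$$v_1=(f_3,0),\qquad v_2=(0,f_3),\qquad v_3=(f_2,-f_1)/\sqrt2,$$
$$\nu_1=(f_1,-f_2)/\sqrt2,\qquad \nu_2=(f_2,f_1)/\sqrt2,\qquad \nu_3=\eta/\sqrt2 .$$
Differentiating $\eta'\eta=I$ twice gives $W(X,X)=-\eta X'X$ for a tangent matrix $X$. With $\mathcal N$ spanned by $\nu_1,\nu_2$, this gives
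$$Q_1=-(e_1^2-e_2^2)/\sqrt2,\qquad Q_2=-\sqrt2\,e_1e_2 .$$
The two matrices do not commute, so the Frobenius conditions fail.

To check Condition R, note that the cone is symmetric under $e_3\mapsto-e_3$ and projects onto all $(e_1,e_2)$. A relation therefore splits into two polynomial identities in $(e_1,e_2)$, each of the form
$$L_{11}Q_1^2+L_{12}Q_1Q_2+L_{22}Q_2^2=0,$$
with coefficients of degree at most one. As $Q_1$ and $Q_2$ are coprime, $Q_1$ divides $L_{22}$, which forces $L_{22}=0$. The same argument then gives $L_{12}=0$ and $L_{11}=0$.

Here $y=\hat\eta(y'y)^{1/2}$, and $H$ has constant coordinates in the frame. So $a$ is equivalent to the exact ancillary, apart from an exponentially unlikely event. The only nonzero derivatives of the frame are $\nabla_{v_3}\nu_1=\nu_2/\sqrt2$ and $\nabla_{v_3}\nu_2=-\nu_1/\sqrt2$. Formula (1.5) becomes
$$\beta=\tfrac14e_3\,(2e_1e_2,\ e_2^2-e_1^2,\ 0)'.$$
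Since $a$ is asymptotically standard Normal, the error given the exact ancillary is
$$\mathcal E(u)=\frac{|e_3|(1-e_3^2)}{2\sqrt{2\pi}}\,\frac{\phi(u)}n+O(n^{-3/2}).$$

This calculation alone might suggest that we have conditioned on the wrong statistic. Theorem 1 shows otherwise: on a fixed ball, every statistic with $\kappa(A)$ bounded away from zero leaves an error of at least order $1/n$.

## 3. Further examples

**Example 1 (A quadratic surface).** Let
$$\eta(\theta)=\big(\theta_1,\ \theta_2,\ \theta_3,\ (\theta_1^2-\theta_2^2)/2,\ \theta_1\theta_2\big)'.$$
At the origin, with $\mathcal N$ the whole normal space, $Q_1$ and $Q_2$ are proportional to the forms in Section 2. Thus (1.6) holds.

**Example 2 (Generic curvature).** Let $2\le d<p$, and take $\mathcal N$ to be the whole normal space. Condition R says that a linear map depending polynomially on $W$ is injective. It therefore holds outside a proper algebraic set if it holds for one $W$.

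Take $Q_a=e_a^2$ for $a\le d$. The symmetry $e_p\mapsto-e_p$ splits a relation into two identities in $e_1,\dots,e_{p-1}$. The first is a linear relation among the monomials $e_a^2e_b^2$, and the second among the monomials $e_ie_a^2e_b^2$. These monomials are distinct, so Condition R holds.

The equation $\Omega=0$ also defines a proper algebraic set when $d\ge2$. Hence (1.6) holds for an open dense set of second fundamental forms, of full measure.

**Example 3 (A multiplicative table).** Let $\eta=\mu fg'$ be a $2\times3$ table of rank one, with $\mu>0$ and unit vectors $f,g$. Let $f_*$ be $f$ turned through a right angle. The tangent vectors are
$$X=e_0fg'+e_1f_*g'+fu',\qquad u\perp g,$$
and
$$W(X,\tilde X)=\mu^{-1}f_*(e_1\tilde u+\tilde e_1u)'.$$
The forms $Q_1,Q_2$ are proportional to $e_1u_1,e_1u_2$. So $\Omega\ne0$, but Condition R fails because $u_2Q_1=u_1Q_2$.

For $n\ge2$, append to $y$ a contrast among the replicates, scaled to be $N(0,1/n)$. This leaves $r^*$ unchanged. With $i_1,i_2,i_3$ the coordinate vectors of $\mathbb R^3$, the enlarged model has the orthonormal normal frame
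$$\nu_b=\big(f_*(i_b\times g)',\ i_b'g\big).$$
The table part of $\nabla_X\nu_b$ is $\mu^{-1}(i_b'g)f_*(g\times u)'$, which is orthogonal to $f_*u'$. Choose the tangent basis from $fg'$, $f_*g'$ and two vectors of the form $fu'$. Then every term in (1.5) vanishes.

Theorem 2 now gives error $O(n^{-3/2})$ on a fixed ball, with $\kappa(a)\to\kappa_\infty>0$. Failure of the Frobenius conditions is therefore not enough by itself for Theorem 1.

## 4. An expansion for the modified root

All estimates below are uniform for $\eta$ near $\eta_0$ and unit $e$. Write the surface as a graph over its tangent plane at $\eta$:
$$\eta(t)=\eta+Vt+h(t),\qquad h(t)=W(t,t)/2+U(t,t,t)/6+O(|t|^4).$$
Put $U_\zeta=\zeta'U$. The hypothesis is $e't=0$, and the nuisance coordinates lie in $e^\perp$.

If $S$ lies in a sphere with centre $\eta+c$, then $2c'h=|t|^2+|h|^2$, so $W_c=I$ and $U_c=0$. Let $w=\sum_{a\le k}w_a\nu_a$ be the component of $z$ in $\mathcal N$. For either choice of $\mathcal N$,
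$$W_z=\mu I+W_w,\qquad U_z=U_w,\tag{4.1}$$
where $\mu$ is linear in $z$. The radius vector has tangential derivative, so $\nabla$ preserves $\mathcal N$.

We now remove $n$ from the likelihood quantities, writing
$$l(t)=-|y-\eta(t)|^2/2,\qquad j=-l_{tt},\qquad \bar r=\epsilon r,\qquad \bar q=\epsilon q.$$
The estimates $\hat t$ and $\tilde t$ are smooth in $(\eta,e,y)$ for $y$ near $\eta$. Each of $\bar r$ and $\bar q$ is $e'\hat t$ times a smooth function, and both functions equal $(|\hat j|/|\hat j_{\lambda\lambda}|)^{1/2}$ when $e'\hat t=0$. Thus $\bar r$ and $\Gamma=\bar r^{-1}\log(\bar q/\bar r)$ are smooth and free of $n$, and
$$r^*=\bar r/\epsilon+\epsilon\Gamma.$$

We first evaluate $\Gamma$ in normal directions. Take $y=\eta+sVe+\zeta$ with $\zeta$ normal, and put $J=I-W_\zeta$ and $u=J^{-1}e$. Then
$$l(t)-l(0)=s\,e't-t'Jt/2+U_\zeta(t,t,t)/6+O(|t|^4).$$
It follows that $\tilde t=0$, that $|\tilde j_{\lambda\lambda}|=|J|\,e'u$, and that
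$$\begin{aligned}
e'\hat t&=s\,e'u+s^2U_\zeta(u,u,u)/2+O(s^3),\\
\bar r^2&=s^2e'u+s^3U_\zeta(u,u,u)/3+O(s^4),\\
|\hat j|&=|J|\big[1-s\operatorname{tr}\{J^{-1}U_\zeta(u,\cdot,\cdot)\}+O(s^2)\big].
\end{aligned}$$
Up to an affine change, $\varphi(t)=t+h_t(\hat t)'h(t)$, so the first ratio in (1.2) is $e'\hat t+O(s^3)$. Hence
$$\log(\bar q/\bar r)=s\left[\frac{U_\zeta(u,u,u)}{3e'u}-\frac12\operatorname{tr}\{J^{-1}U_\zeta(u,\cdot,\cdot)\}\right]+O(s^2).$$
Dividing by $\bar r$ and letting $s\to0$ gives
$$\Gamma(\eta+\zeta)=\tfrac13U_\zeta(e,e,e)-\tfrac12\sum_iU_\zeta(e,v_i,v_i)+O(|\zeta|^2).\tag{4.2}$$
Both $\bar r$ and $\Gamma$ vanish at $y=\eta$, so $|r^*|\le C|Z|$.

Next we expand $r$. Put $\alpha=e'x$ and $x_\perp=x-\alpha e$. For $t=\epsilon u$,
$$-2nl=|z|^2+|x-u|^2-\epsilon u'W_zu+\epsilon^2G(u)+O(\epsilon^3),$$
where
$$G(u)=|W(u,u)|^2/4-U_z(u,u,u)/3.$$
Without $G$ this is quadratic in $u$. The term $G$ changes the full and constrained minima by $\epsilon^2G(x)$ and $\epsilon^2G(x_\perp)$, to this order. Now with $J=I-\epsilon W_z$, comparison of Taylor coefficients gives
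$$r=\frac{e'J^{-1}x}{(e'J^{-1}e)^{1/2}}+\epsilon^2\,\frac{G(x_\perp)-G(x)}{2\alpha}+O(\epsilon^3).\tag{4.3}$$

The last quotient is a polynomial. Its $W$ part is a homogeneous cubic in $x$. Its $U$ part is
$$\tfrac16\alpha^2U_z(e,e,e)+\tfrac12\alpha U_z(e,e,x_\perp)+\tfrac12U_z(e,x_\perp,x_\perp).$$
The mean of this quadratic over $x$ is $\frac12\sum_iU_z(e,v_i,v_i)-\frac13U_z(e,e,e)$, which cancels the linear term in (4.2). The tangential derivative of $\Gamma$ contributes only a term linear in $x$.

To record the result, let $\delta_i=x_i-\partial/\partial x_i$. The letter $K$ will denote any linear combination of the Hermite polynomials
$$x_i,\qquad \delta_i\delta_jx_m,\qquad \delta_i(x_jw_a),\tag{4.4}$$
with coefficients smooth in $\eta$, and in $e$ where it appears. These span the odd cubics in $x$ and the products of $w_a$ with centred quadratic forms in $x$. Using (4.1) and expanding $J^{-1}$, we obtain
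$$r^*=\alpha+\epsilon P+\epsilon^2(\Lambda+K)+O\{\epsilon^3(1+|Z|)^4\},\tag{4.5}$$
where
$$\begin{aligned}
P&=e'W_zx-\tfrac12\alpha\,e'W_ze,\\
\Lambda&=e'W_z^2x-\tfrac12(e'W_ze)\,e'W_zx-\tfrac12\alpha\,e'W_z^2e+\tfrac38\alpha(e'W_ze)^2.
\end{aligned}$$
The remainder bound follows from Taylor's theorem for $\bar r$ and $\Gamma$. It also holds where $r^*$ was set to zero, because $\epsilon|Z|$ is bounded below there.

## 5. Verifying the bounds

Steps (1a)–(1f) prove Theorem 1. The idea is that a bounded function of $A$ defines a normal field on $S$, namely the weighted mean of the residual. Conditional accuracy forces this field to be nearly parallel, and curvature then forces it to be small. Such weights are the relevant betting procedures of [5], and averaging over the parameter is in the spirit of [4]. Steps (2a)–(2d) prove Theorem 2, following the change of variables in [2].

**(1a) *Weighted moments.*** Fix a function of $A$ bounded in absolute value by one, and let $g(y)$ be its conditional expectation given $y$. By sufficiency, $g$ does not depend on $\eta$. Put
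$$\langle F\rangle(\eta)=E_\eta\{g(y)F(\eta,Z)\}.$$
No constant below depends on $g$.

Call $F$ *tame* if it is smooth and each of its derivatives is polynomially bounded in $Z$, uniformly in $\eta$. Let $\partial_i$ denote differentiation in $\eta$ along $v_i$, with the ambient vector $Z$ held fixed when it is applied to $F$. Differentiating $\int g(y)F\{\eta,(y-\eta)/\epsilon\}\,dP_\eta(y)$ gives
$$\langle\delta_iF\rangle=\epsilon\,\partial_i\langle F\rangle-\epsilon\langle\partial_iF\rangle\tag{5.1}$$
for tame $F$. No derivative falls on $g$.

In steps (1a)–(1f), $t$ denotes graph coordinates centred at $\eta_0$. A *test function at scale $s$* is a smooth $\chi(t)$, supported in $|t|\le s$, whose derivatives of order $i$ are $O(s^{-p-i})$ for each $i\ge0$. Multiplication by a fixed smooth function preserves this class. Integration by parts in (5.1) gives
$$\int\chi\langle\delta_iF\rangle\,dt=\frac\epsilon s\int\chi_1\langle F\rangle\,dt-\epsilon\int\chi\langle\partial_iF\rangle\,dt,\tag{5.2}$$
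where $\chi_1=-s\operatorname{div}(\chi v_i)$ is another test function at scale $s$.

**(1b) *Separating the harmonics.*** Regard $\langle r^*\rangle$ as a function of $e$ on the unit sphere, and project it on the spherical harmonics of a given degree. Polynomials of lower degree project to zero. A homogeneous polynomial of that degree projects to zero only if it is divisible by $e'e$.

Let $\mathcal I$ denote any expression
$$\int \Theta(\eta,e)\langle r^*\rangle\,de,$$
where $\Theta$ is a fixed smooth kernel. Projecting (4.5) on degree one gives
$$\langle x_i\rangle=\mathcal I+O(\epsilon).\tag{5.3}$$

By (4.1), the only contribution of $\alpha+\epsilon P+\epsilon^2\Lambda$ in degree five comes from
$$\tfrac38\epsilon^2\sum_{i,a,b}e_iQ_a(e)Q_b(e)\,\langle x_iw_aw_b\rangle.$$
Condition R says that the projection of this polynomial determines the array $\langle x_iw_aw_b\rangle$. Injectivity persists near $\eta_0$, with a smooth left inverse. Hence
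$$\epsilon^2\langle x_iw_aw_b\rangle=\mathcal I+\epsilon^2\langle K\rangle+O(\epsilon^3).\tag{5.4}$$

For degree three, substitute (4.1) into $\Lambda$. The terms containing $\mu$ add up to
$$\tfrac38\mu^2\alpha+\tfrac32\mu\,e'W_wx-\tfrac34\mu\alpha\,e'W_we,$$
and the others are linear in the products $x_iw_aw_b$. Put $\tilde w=(1+\frac32\epsilon\mu)w$. Apart from terms covered by (5.4), the contribution in degree three comes from
$$-\tfrac12\epsilon\sum_{i,a}e_iQ_a(e)\,\langle x_i\tilde w_a\rangle.$$
This projection is also injective. Indeed, a nontrivial relation $\sum_a L_aQ_a=0$ on the cone, multiplied by $Q_1$, would contradict Condition R. Therefore
$$\epsilon\langle x_i\tilde w_a\rangle=\mathcal I+\epsilon^2\langle K\rangle+O(\epsilon^3).\tag{5.5}$$

**(1c) *The mean residual is nearly parallel.*** Let $m=\langle\tilde w\rangle$, a bounded smooth field with values in $\mathcal N$. We have
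$$\partial_iw_a=-x'W_{\nu_a}v_i+w'\nabla_{v_i}\nu_a.$$
Also $\delta_i\tilde w_a=x_i\tilde w_a$, since $\tilde w_a$ does not involve $x$. So (5.1) and (5.5) give
$$\begin{aligned}
\nu_a'\nabla_{v_i}m&=\epsilon^{-1}\langle x_i\tilde w_a\rangle-\langle x'W_{\nu_a}v_i\rangle+O(\epsilon)\\
&=n\,\mathcal I+\langle K\rangle+O(\epsilon).
\end{aligned}\tag{5.6}$$

Let $b_0$ bound $|\langle r^*\rangle|$ for all $e$ and all $|\eta-\eta_0|\le\rho$. On that ball, (5.6) gives
$$|\nabla m|\le C(1+nb_0).\tag{5.7}$$

A better bound holds after averaging. Suppose that $\sigma\ge\epsilon$ and that, uniformly in $e$,
$$\int\chi\langle r^*\rangle\,dt=O(b)\quad\text{for test functions at scales }\sigma\le s\le\rho/2.\tag{5.8}$$
By (5.3) and (5.5),
$$\int\chi\langle x_i\rangle\,dt=O(b+\epsilon),\qquad\int\chi\langle x_iw_a\rangle\,dt=O(b/\epsilon+\epsilon).$$
Apply (5.2) once or twice to the remaining polynomials in (4.4), using $\epsilon/s\le1$. This gives $\int\chi\langle K\rangle\,dt=O(nb+\epsilon)$. Hence, componentwise and at the same scales,
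$$\int\chi\,\nabla m\,dt=O(nb+\epsilon).\tag{5.9}$$

**(1d) *Commuting the derivatives.*** Represent $m$ by its components in the normal frame. The covariant derivative along $\partial/\partial t_i$ is then $\nabla_i=\partial/\partial t_i+\omega_i(t)$, with smooth matrices $\omega_i$.

Fix a smooth probability density $\chi$ supported in the unit ball. Put $\chi_s(t)=s^{-p}\chi(t/s)$ and $m_s=\int\chi_sm\,dt$. Then
$$\frac{dm_s}{ds}=\sum_i\int\chi_s(t)\,\frac{t_i}s\,\frac{\partial m}{\partial t_i}\,dt.$$
This is $O(1+nb_0)$ by (5.7). For $s\ge\sigma$ it is $O(1+nb)$ by (5.9). Integrating in $s$ gives
$$|m_s-m(0)|\le C\{\sigma(1+nb_0)+s(1+nb)\}.$$

Let $R_{ij}=\nabla_i\nabla_j-\nabla_j\nabla_i$, which is multiplication by a smooth matrix. Integrate the outer derivatives by parts. Since $s\,\partial\chi_s/\partial t_i$ is a test function, (5.9) gives
$$\int\chi_sR_{ij}m\,dt=O\{(nb+\epsilon)/s\}.$$
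Replacing $R_{ij}(t)$ by $R_{ij}(0)$ changes the left side by $O(s)$.

We now use the Ricci equation, together with $\Omega(z)=\Omega(w)$ and $m=\langle w\rangle+O(\epsilon)$. For $\sigma\le s\le\rho/2$, it follows that
$$|\Omega\{\langle z\rangle(\eta_0)\}|\le C\Big\{s(1+nb)+\sigma(1+nb_0)+\frac{nb+\epsilon}s\Big\}.$$

Choose the function of $A$ in (1a) to be the sign of that entry of $\Omega\{E_{\eta_0}(z\mid A)\}$ with the largest expected absolute value. The left side is then at least $\kappa(A)/(p^2d)$. Thus
$$\kappa_0\le C\Big\{s(1+nb)+\sigma(1+nb_0)+\frac{nb+\epsilon}s\Big\}.\tag{5.10}$$

**(1e) *The integrated error.*** We have
$$E(r^*\mid A)=\int\{\Phi(u)-P(r^*\le u\mid A)\}\,du,$$
so we may take $b=b_0=D_1$ and $\sigma=\epsilon$. Take $\rho_0\le1$. We may assume $nD_1\le1$, since otherwise the bound is immediate.

Put $s=c_1\rho$ with $c_1\le1/2$, and require $c_1C_0\ge1$. For $\rho\ge C_0\epsilon$, (5.10) gives
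$$\kappa_0\le C\Big\{2c_1+2\epsilon+\frac1{c_1C_0}+\frac{nD_1}{c_1\rho}\Big\}.$$
Choose $c_1$ small, and then $C_0$ and $n_0$ large, so that the first three terms contribute at most $\kappa_0/2$. This proves $D_1\ge c\rho/n$.

**(1f) *The error at the worst level.*** Take $\sigma=n^{-\gamma_1}$ with $\gamma<\gamma_1<1/2$. We show that (5.8) holds with $b=D_\infty+\epsilon^3$.

Say that $F$ has *rank $L$* if it is a finite sum of terms $\delta_{i_1}\cdots\delta_{i_L}F_0$ with $F_0$ tame. Multiplication by a tame function of $(\eta,z)$ preserves rank. Multiplication by $x_i$, or differentiation in $x_i$, lowers it by at most one.

The derivative $\partial_i$ also lowers rank by at most one. To see this, write $\delta_j=v_j'(Z-\partial/\partial Z)$. The components of $Z-\partial/\partial Z$ commute, so a factor in which $v_j$ has been differentiated can be moved to the right and absorbed in $F_0$. Induction in (5.2) now gives, for $F$ of rank $L$,
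$$\int\chi\langle F\rangle\,dt=O\{(\epsilon/s)^{\lfloor L/2\rfloor}\}.\tag{5.11}$$

Choose a smooth compactly supported $f$ such that $\tilde f(u)=u-f(u)$ is orthogonal, under $\phi$, to all polynomials of degree less than $L$. This is possible because the corresponding moments are linearly independent functionals of $f$.

For a tame function $F$ of one variable with Normal mean zero, the function
$$F_1(u)=\phi(u)^{-1}\int_u^\infty F\phi=-\phi(u)^{-1}\int_{-\infty}^uF\phi$$
is tame and solves Stein's equation $(u-d/du)F_1=F$. Integration by parts shows that $F_1$ is orthogonal to polynomials of one degree less than $F$ is. Repeating this $L$ times shows that $\tilde f(\alpha)$ has rank $L$.

By (4.5), with an error $O(\epsilon^3)$ in mean,
$$\tilde f(r^*)=\tilde f(\alpha)+\{\epsilon P+\epsilon^2(\Lambda+K)\}\tilde f^{(1)}(\alpha)+\tfrac12\epsilon^2P^2\tilde f^{(2)}(\alpha).$$
Here $P$ is linear in $x$, and $\Lambda+K$ is at most cubic. So each term has rank $L-4$. Since $\epsilon/s\le n^{\gamma_1-1/2}$, a large fixed $L$ in (5.11) gives
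$$\int\chi\langle\tilde f(r^*)\rangle\,dt=O(\epsilon^3).$$
On the other hand, $f$ has Normal mean zero, so
$$|\langle f(r^*)\rangle|\le D_\infty\int|f^{(1)}|.$$
Adding these two bounds proves (5.8).

Finally, $|r^*|\le C|Z|$ makes the levels $|u|>\log n$ negligible. Hence
$$D_1\le C(D_\infty\log n+\epsilon^3),\tag{5.12}$$
and we may use the right side as $b_0$. Assume, as before, that $nD_\infty\le1$, and take $s=c_1\rho$ with $\rho\ge n^{-\gamma}$. Then $s\ge\sigma$ for large $n$, and both $\sigma(1+nb_0)$ and $\epsilon/s$ tend to zero. For small $c_1$, (5.10) gives $D_\infty\ge c\rho/n$. This completes the proof of Theorem 1. ∎

**(2a) *The density on a contour.*** Return to the graph coordinates at the true mean. We work where all standardized variables are at most $\log n$; the complement has probability smaller than any power of $n$. Write $\doteq$ for equality of densities up to $\epsilon^3$ times a polynomial times the standard Normal density. Let $\Pi(a)$ denote a polynomial in $a$ with bounded coefficients.

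Put $\bar a=\epsilon a$ and $\tau=\epsilon^2$. The residual in (1.3) is $\xi=\sum_b\bar a_b\nu_b-\tau H/2$, and
$$dy=\epsilon^d\det(I-W_\xi)\,d\hat\eta\,da,\qquad\det(I-W_\xi)^{1/2}\,d\hat\eta=|\hat j|^{1/2}\,d\hat t,$$
where $d\hat\eta$ is surface measure. Since $\operatorname{tr}W_\xi=\xi'H$, the terms of order $\epsilon$ cancel in
$$e^{-n|\xi|^2/2}\det(I-W_\xi)^{1/2}.$$
The coefficient of $\epsilon^2$ may be evaluated at $\eta$ in place of $\hat\eta$, with an error of order $\epsilon^3$. So, to relative order $\epsilon^3$, the density of $(\hat t,a)$ is
$$\phi_d(a)\{1+\epsilon^2\Pi(a)\}\,(2\pi\epsilon^2)^{-p/2}\,|\hat j|^{1/2}\,e^{-n\{l(\hat t)-l(0)\}}.$$

**(2b) *Changing to the likelihood root.*** Hold $(\bar a,\tau)$ fixed, and put $\varphi^a(t)=(\partial y/\partial\hat t)'\eta(t)$. Let $\bar q^a$ and $\Gamma^a$ be defined as $\bar q$ and $\Gamma$ were, with $\varphi^a$ in place of $\varphi$. The function $\Gamma^a$ is smooth by the argument in Section 4.

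Differentiate the two likelihood equations and the identity $\bar r^2/2=l(\hat t)-l(\tilde t)$. This gives
$$\varphi^a_t(\hat t)=\hat j,\qquad
\tilde j_{\lambda\lambda}\,d\tilde t=\varphi^a_\lambda(\tilde t)'\,d\hat t,\qquad
\bar r\,d\bar r=\{\varphi^a(\hat t)-\varphi^a(\tilde t)\}'\,d\hat t.$$
The volume elements are therefore related by
$$|\hat j|^{1/2}d\hat t=(\bar r/\bar q^a)\,|\tilde j_{\lambda\lambda}|^{1/2}\,d\bar r\,d\tilde t.$$
With $\tilde u=\tilde t/\epsilon$, the density of $(r,\tilde u,a)$ is
$$\doteq\phi_d(a)\{1+\epsilon^2\Pi(a)\}\,\phi(r)\,e^{-\bar r\Gamma^a}\,M(\tilde u;r,a),\tag{5.13}$$
where
$$M=(2\pi)^{-(p-1)/2}|\tilde j_{\lambda\lambda}|^{1/2}e^{-n\{l(\tilde t)-l(0)\}}.$$

For fixed $(\bar r,\bar a,\tau)$,
$$l(\tilde t)-l(0)=\tilde t'\tilde j_{\lambda\lambda}\tilde t/2+O(|\tilde t|^3).$$
Laplace's method gives $\int M\,d\tilde u=1+\epsilon^2c(\bar r,\bar a,\tau)+O(\epsilon^4)$, with $c$ smooth. Thus
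$$\int M\,d\tilde u=1+\epsilon^2c(0,0,0)+O\{\epsilon^3(1+|r|+|a|)\}.\tag{5.14}$$
Also $\partial\log M/\partial r=O\{\epsilon(1+|\tilde u|^2)\}$.

**(2c) *Comparing the two sets of directions.*** Regard $\Gamma$ and $\Gamma^a$ as functions of $(\bar r,\tilde t,\bar a,\tau)$. They agree when $\bar a=0$ and $\tau=0$, because the contour is then $S$ itself. We need the derivative of their difference in $\bar a$ at the origin.

Set $\tau=0$ and $\tilde t=0$, and choose $v_1=e$. Then $\hat t=\bar r\{e+O(|\bar r|+|\bar a|)\}$. Formula (1.2) depends only on the span of the directions. So $\partial y/\partial\hat t$ may be replaced by $\hat V+T$, where the columns $T_i=\nabla_{v_i}\xi+O(|\bar a|^2)$ are normal at $\hat\eta$. Adding $T$ leaves $\varphi_t(\hat t)$ unchanged. In the numerator it adds the entries
$$T_i'\{\eta(\hat t)-\eta(0)\}=-\tfrac12T_i'W(\hat t,\hat t)+O(|\bar a||\hat t|^3),$$
$$T_i'\eta_{t_j}(0)=-T_i'W(\hat t,v_j)+O(|\bar a||\hat t|^2).$$

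After its first column is divided by $\bar r$, the original numerator matrix is $I+O(|\bar r|+|\bar a|)$. The leading change in its log determinant is the trace of the added matrix. Hence
$$\log(\bar q^a/\bar q)=-\bar r\Big\{\tfrac12T_1'W(e,e)+\sum_{j\ge2}T_j'W(e,v_j)+O(|\bar a||\bar r|+|\bar a|^2)\Big\}.$$
The expression in braces has leading term $\beta'\bar a$. Since $\Gamma$ vanishes at the origin, there is a linear form $B(r,\tilde u,a)$ such that
$$\Gamma=\epsilon B+O(\epsilon^2),\qquad\Gamma^a=\epsilon(B-\beta'a)+O(\epsilon^2),$$
with remainders polynomially bounded in the standardized variables.

**(2d) *The conditional distribution.*** In (5.13), change from $r$ to $r^*=r+\epsilon^2B+O(\epsilon^3)$. To order $\epsilon^2$, the factor $\phi(r)e^{-\bar r\Gamma^a}$ becomes
$$\phi(r^*)(1+\epsilon^2r^*\beta'a).$$
The Jacobian is $1-\epsilon^2\partial B/\partial r$, which is constant, and $M$ changes only at order $\epsilon^3$. Integrating out $\tilde u$ by (5.14), we find that $(r^*,a)$ has density
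$$\doteq\phi(r^*)\phi_d(a)\{1+\epsilon^2\Pi(a)+\epsilon^2r^*\beta'a\}.\tag{5.15}$$

The remainder, including the discarded event, has total variation $O(\epsilon^3)$ even after weighting by $1+|r^*|$. Multiply (5.15) by
$$1(r^*\le u)-\Phi(u)+\epsilon^2\phi(u)\beta'a$$
and integrate over $r^*$. Then take absolute values and integrate over $a$. This proves (1.4) uniformly in $u$. The integrated version follows from $\int|1(r^*\le u)-\Phi(u)|\,du\le C(1+|r^*|)$.

Under $\eta_0$, (1.3) gives $z=\sum_ba_b\nu_b(\eta_0)+O(\epsilon)$ in mean. Hence $\kappa(a)\to\kappa_\infty$.

A frame with $\nabla\nu_b=0$ at $\eta_0$ is obtained by parallel transport along coordinate rays, and it has $\beta=O(\rho)$ on the ball of radius $\rho$. If $\Omega$ vanishes near $\eta_0$, that frame is parallel and $\beta=0$. This completes the proof of Theorem 2. ∎

## 6. Discussion

(i) *On moderate deviations.* Theorem 2 agrees with [12]: near each parameter value there is a statistic that gives third order conditional accuracy. Under the assumptions of (1.6), these local statistics cannot be combined into one that keeps both the information and the accuracy. The proof never differentiates the statistic, so it covers attempts to join local ancillaries by cutting, smoothing or randomizing.

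(ii) *On what fails.* Integrating (5.15) over $a$ shows that $r^*$ is still unconditionally Normal to third order. If $q^a$ replaces $q$ in (1.2), the term $\beta'a$ disappears from step (2d). This recovers the conditional accuracy of [2] on a fixed ball, but it requires a choice of normal frame. The lower bound thus concerns the quantile directions, which are designed to avoid that choice.

(iii) *On the scope.* The theorems assume Normal errors with known variance and concern one statistic serving all linear interest parameters. Condition R fails when the dimension of $\mathcal N$ is large relative to $p$. Example 3 shows that the conclusion can fail without Condition R, and we have not classified such models. For radii between $C_0n^{-1/2}$ and $n^{-\gamma}$, the order of $D_1$ is exact. For $D_\infty$ in that range, (5.12) gives only the lower bound $c\rho/(n\log n)$, after increasing $C_0$ if necessary.

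## References

[1] Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer.

[2] Barndorff-Nielsen, O.E. (1986). Inference on full or partial parameters based on the standardized signed log likelihood ratio. *Biometrika* **73** 307–322.

[3] Barndorff-Nielsen, O.E. and Wood, A.T.A. (1998). On large deviations and choice of ancillary for $p^*$ and $r^*$. *Bernoulli* **4** 35–63.

[4] Bickel, P.J. and Ghosh, J.K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Ann. Statist.* **18** 1070–1090.

[5] Buehler, R.J. (1959). Some validity criteria for statistical inferences. *Ann. Math. Statist.* **30** 845–863.

[6] Cox, D.R. (1980). Local ancillarity. *Biometrika* **67** 279–286.

[7] Davison, A.C. and Reid, N. (2022). The tangent exponential model. arXiv:2106.10496.

[8] DiCiccio, T.J., Kuffner, T.A., Young, G.A. and Zaretzki, R. (2015). Stability and uniqueness of $p$-values for likelihood-based inference. arXiv:1503.05890.

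[9] do Carmo, M.P. (1992). *Riemannian Geometry*. Birkhäuser.

[10] Efron, B. and Hinkley, D.V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika* **65** 457–487.

[11] Fisher, R.A. (1934). Two new properties of mathematical likelihood. *Proc. Roy. Soc. London Ser. A* **144** 285–307.

[12] Fraser, A.M., Fraser, D.A.S. and Staicu, A.-M. (2010). Second order ancillary: A differential view from continuity. *Bernoulli* **16** 1208–1223.

[13] Fraser, D.A.S. and Reid, N. (1995). Ancillaries and third order significance. *Utilitas Math.* **47** 33–53.

[14] Fraser, D.A.S. and Reid, N. (2001). Ancillary information for statistical inference. In *Empirical Bayes and Likelihood Inference* (S.E. Ahmed and N. Reid, eds.). Springer.

[15] Fraser, D.A.S., Reid, N. and Wu, J. (1999). A simple general formula for tail probabilities for frequentist and Bayesian inference. *Biometrika* **86** 249–264.

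[16] Pierce, D.A. and Bellio, R. (2006). Effects of the reference set on frequentist inferences. *Biometrika* **93** 425–438.

[17] Skovgaard, I.M. (1986). Successive improvement of the order of ancillarity. *Biometrika* **73** 516–519.

[18] Skovgaard, I.M. (1996). An explicit large-deviation approximation to one-parameter tests. *Bernoulli* **2** 145–165.
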